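# Square-Root Limits of Efficient Quantum Prediction without Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of $M$ observables known in advance can be estimated in polynomial time from $\mathrm{polylog}\,M$ copies of a quantum state. When the observables arrive one at a time, known efficient protocols use about $\sqrt M$ copies, and the matching lower bounds rely on an analyst who adapts to earlier answers. We show that no adaptation is needed. We embed a fingerprinting code in products of cat states, so that a copy which contributes too much to the answers loses, through measurement back-action, a key required by all later observables. For $n$ qubits and a polynomially long list that is fixed beforehand but disclosed sequentially, every efficient mechanism needs $\min\{\sqrt M,n\}^{1-o(1)}$ copies at fixed accuracy. The bound is unconditional for observables given as black boxes. For observables given as circuits, it follows from quantum-secure one-way functions. The exponent is tight for our observables, which require only single-qubit $X$ and $Z$ measurements and classical processing. For classical data the same task takes $O(\log M)$ samples. A variant of the argument shows that efficient adaptive Pauli prediction costs $\Theta(\min\{\sqrt M,n\})$ copies if learning parity with noise is hard.

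---

*Introduction*—A few copies of a quantum state can answer many questions, although every measurement disturbs them. Shadow tomography asks for the expectation values of $M$ given observables [1]. At constant accuracy, $O(\log^2M)$ copies suffice in any dimension [2,3]. Li recently gave a polynomial-time protocol with $O(\log^5M)$ copies for observables specified by circuits [4]. These protocols use the whole list before returning an estimate.

If each estimate is due before the next observable is disclosed, the known efficient protocols for general observables use about $\sqrt M$ copies [5,6]. Two effects could explain this cost. The analyst may choose later observables to overfit the data, and early measurements may damage the copies needed later. Fingerprinting attacks establish the first effect in classical data analysis [7,8], and the quantum lower bounds of Refs. [9–11] are built on them. Their hard states are diagonal, and their analysts read the answers to decide which samples to revoke. For a list fixed beforehand, those states require only $O(\log M)$ copies. Polynomial lower bounds for fixed lists have instead restricted the quantum memory [12]. With unrestricted memory, we know of no polynomial lower bound caused by disturbance alone.

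For adaptive Pauli queries on $n$ qubits, Huang, Lewis, Huang, and Preskill (HLHP) gave an efficient protocol with $O(\min\{\sqrt M,n\})$ copies [10]. Wang, Liu, Wang, and Yin (WLWY) proved the lower bound $\Omega(\sqrt{\min\{n,M\}})$ [11]. Chen, O'Donnell, Pelecanos, and Wright achieve $O(\sqrt n\log(M+n))$ copies, but their protocol maintains a $2^n\times2^n$ hypothesis state [6]. For efficient mechanisms, the interval between $\sqrt n$ and $n$ remained open.

We prove that each effect separately forces essentially $\min\{\sqrt M,n\}$ copies on an efficient mechanism. The main result concerns disturbance. Our analyst never looks at an answer. Instead, the answers reveal which branch of a superposition a heavily used copy occupies, and this erases a phase needed to read the remaining queries. The erasure principle comes from certified deletion [13,14], and we use the additive masks and dilution of WLWY. The new step is to make accurate answers act as an involuntary deletion certificate, on every time scale at once.

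*Prediction task*—A mechanism receives $N$ copies of an unknown $n$-qubit state $\rho$. In round $j=1,\dots,M$ it is shown an observable $O_j$ and returns an estimate $A_j$. It may keep quantum memory and act jointly on all copies. The list is *scheduled* if it is fixed together with $\rho$ before the first round. It is *adaptive* if $O_j$ may depend on earlier answers. In neither case does the mechanism see future observables.

Usually all answers must be accurate simultaneously with probability $2/3$. Our lower bounds need only
$$
\Pr\big[|A_j-\operatorname{Tr}(O_j\rho)|\le\varepsilon\big]\ge\tfrac23\quad\text{for each }j, \tag{1}
$$
for every state and admissible list. Throughout, $1/\varepsilon\ge20$ is an integer and $\log$ has base two.

A *staircase observable* measures the first $m$ qubits in the $X$ basis and the others in the $Z$ basis, then applies a function $f:\{0,1\}^n\to\{\pm1\}$:
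$$
O=H_m\Big(\sum_xf(x)|x\rangle\langle x|\Big)H_m,\qquad H_m=H^{\otimes m}\otimes I^{\otimes(n-m)}. \tag{2}
$$
The mechanism is given $m$ and either a Boolean circuit or a quantum black box for $f$. Black boxes remain available in later rounds.

**Theorem 1.** Consider mechanisms satisfying Eq. (1) for scheduled lists of $M$ staircase observables on $n$ qubits.

(a) There is a universal $c>0$ such that a mechanism making at most $Q\ge1$ black-box calls, with otherwise unlimited computation, uses
$$
N\ge\frac{c\,\min\{\sqrt M,n\}}{\varepsilon\log^5(2QM)}. \tag{3}
$$

(b) Assume that quantum-secure one-way functions exist. Fix $\alpha,\delta>0$, let $M=\lceil n^\alpha\rceil$, and let $1/\varepsilon$ be polynomially bounded. There is a polynomial $B$ such that every polynomial-time mechanism for circuits of size $B(n)$ uses
$$
N\ge\varepsilon^{-1}n^{\min\{\alpha/2,\,1\}-\delta} \tag{4}
$$
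for all sufficiently large $n$.

Sinha's protocol [5], or a separate batch for each of the $n+1$ bases, gives an efficient mechanism with $O(\varepsilon^{-2}\min\{\sqrt M,n\}\log 2M)$ copies. At fixed accuracy the exponent is therefore exactly $\min\{\alpha/2,1\}$. In particular, the $\sqrt M$ rate of Refs. [5,6] is essentially optimal for efficient online mechanisms even without adaptivity. Disclosing the same list at the start reduces the cost to $O(\log^5M)$ [4]. Complete proofs are in the Supplemental Material.

*A cat-state representation of the attack*—Fix a seed length $\lambda$ and a power of two $\ell=2^h\ge2$. The attack has $L=\ell^2$ rounds and $d=10^6L$ users. It uses a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^L$.

A *block* is a dyadic interval $J\subseteq[L]$ of length at least $\ell$. There are $2\ell-1$ blocks, and each round lies in $h+1$ of them. Each block has $\lambda$ *cats*, indexed by $t=(J,r)$ with $r\in[\lambda]$. In round $j$, a block and its cats are *open* if $j\in J$ and *closed* if $\max J<j$.

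The following data are drawn independently for each user $i$, whose index we usually omit. Each cat has uniform seeds $k_t^0,k_t^1\in\{0,1\}^\lambda$ and a uniform phase bit $b_t$. Each block has a uniform seed $\kappa_J\in\{0,1\}^\lambda$, whose $r$th bit is written $\kappa_t$. With $\beta=10\varepsilon$, put
$$
|\phi_t\rangle=\frac{|0,k_t^0\rangle+(-1)^{b_t}|1,k_t^1\rangle}{\sqrt2},\qquad
\rho=(1-\beta)|\mathbf 0\rangle\langle\mathbf 0|+\frac\beta d\sum_{i=1}^d\Big(\bigotimes_t|\phi_{i,t}\rangle\langle\phi_{i,t}|\Big)\otimes|i\rangle\langle i|. \tag{5}
$$
The last register holds the user label, and $|\mathbf 0\rangle$ is the all-zero string, with label $0$.

Round $j$ has a bias $p_j$, uniform on $[-1,1]$ and common to all users. Given $p_j$, each user independently receives:

- two independent bits $z_j^0,z_j^1$, each with $\mathbb E(-1)^z=p_j$;
- a uniform bit $y_{j,t}$ for each open cat;
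- a *selector* $t_j$, uniform among the open cats and a dummy symbol $\star$.

The selector has $W=(h+1)\lambda+1$ possible values. The *table* of round $j$ lists, for every user,
$$
\begin{aligned}
u^x_{j,t}&=y_{j,t}\oplus x\,\mathbf 1\{t=t_j\}(z_j^0\oplus z_j^1)\oplus G(k_t^x)_j &&(t\text{ open},\ x\in\{0,1\}),\\
u_j&=z_j^0\oplus\bigoplus_{t\text{ open}}y_{j,t}\oplus\bigoplus_{J\text{ closed}}G(\kappa_J)_j,\\
v_t&=(1,k_t^0\oplus k_t^1),\qquad w_t=b_t\oplus\kappa_t &&(t\text{ closed}).
\end{aligned} \tag{6}
$$

The observable $O_j$ measures closed cats in the $X$ basis and all other qubits in the $Z$ basis. It outputs $+1$ if the label is not in $[d]$. Otherwise it uses the table entries of that user. An outcome $o_t$ on a closed cat gives the bit $\hat\kappa_t=\langle v_t,o_t\rangle\oplus w_t$, where the inner product is binary. If the open cats give outcomes $(x_t,k_t)$, the output is $(-1)^q$ with
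$$
q=u_j\oplus\bigoplus_{t\text{ open}}\big(u^{x_t}_{j,t}\oplus G(k_t)_j\big)\oplus\bigoplus_{J\text{ closed}}G(\hat\kappa_J)_j. \tag{7}
$$

On an undisturbed copy all masks cancel, leaving $q=z_j^{x_{t_j}}$ with the convention $x_\star=0$. Thus $O_j$ has mean close to $1-\beta+\beta p_j$. The state and all the observables are determined before the mechanism starts.

*Derivation of the lower bound*—Let $a_j$ be $(A_j-1+\beta)/\beta$ clipped to $[-1,1]$. Give each sampled user the score
$$
s_j=a_j\,\mathbf 1\{t_j=\star\}\big((-1)^{z_j^0}-(-1)^{z_j^1}\big). \tag{8}
$$
When $t_j=\star$, the observable reads $z_j^0$ and ignores $z_j^1$. The score therefore measures how much the answer relies on this copy, as in Tardos's fingerprinting code [15]. It appears only in the proof. Accuracy forces the scores of the sampled users to add up to $\Omega(1/W)$ per round in expectation.

Suppose one user accumulates a score well above $\sqrt{|J|}$ in a block $J$. While a cat $t$ is open, the mechanism cannot distinguish $t_j=t$ from $t_j=\star$. Its answers must then also correlate with the bits $z_j^{x_t}$ in the rounds that select $t$. They consequently reveal the branch $x_t$ of every cat in $J$.

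A record of the branches destroys the phases $b_t$. The published bits $w_t$ then hide $\kappa_J$, and all later plaintexts of this user are masked by a pseudorandom string. The copy earns essentially no further score.

Every prefix of the rounds is a union of blocks of distinct lengths and fewer than $\ell$ further rounds. A copy therefore earns only $O(\sqrt{L\log\lambda L})$ before it becomes useless. At most $\beta N$ users are sampled on average, so
$$
\frac LW=O\big(\beta N\sqrt{L\log\lambda L}\big). \tag{9}
$$
The state occupies $O(\lambda^2\sqrt L)$ qubits. Choosing $\sqrt L\approx\min\{\sqrt M,n/\lambda^2\}$ gives Theorem 1.

*Pauli queries and query budgets*—Theorem 1 cannot hold for Pauli strings, since scheduled Pauli lists need only $O(\log M)$ copies [16]. For Paulis, adaptivity produces the same cost. We assume that learning parity with noise (LPN), at noise rate $1/4$, is hard for polynomial-size quantum circuits.

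**Theorem 2.** Under the LPN assumption there is a universal $c'>0$ with the following property. If $M$ and $1/\varepsilon$ are polynomially bounded in $n$, every polynomial-time mechanism for $M$ adaptive Pauli queries uses
$$
N\ge c'\min\{\sqrt M,n\}/\varepsilon \tag{10}
$$
for all sufficiently large $n$. Diagonal states and queries in $\{I,Z\}^{\otimes n}$ suffice.

WLWY showed that their exact parity encoding of $d$ users and $L$ rounds requires $d+L$ bits [11]. We allow a quarter of the decrypted bits to be wrong. LPN encryption [17] then replaces the $L$-bit key by a short reusable one, and decryption remains a single parity.

At fixed accuracy, Theorem 2 shows that the HLHP protocol is optimal up to a constant among polynomial-time mechanisms. For $M=n^2$ these need $\Theta(n)$ copies, whereas $O(\sqrt n\log n)$ suffice without a time limit [6]. The table below collects the bounds for efficient mechanisms at fixed accuracy and $M=\lceil n^\alpha\rceil$.

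| Observables | Disclosure | Copies |
|---|---|---|
| Arbitrary circuits | Whole list first | $O(\log^5M)$ [4] |
| Diagonal | Scheduled | $O(\log M)$ |
| Pauli | Scheduled | $O(\log M)$ [16] |
| Staircase | Scheduled | $\min\{\sqrt M,n\}^{1\pm o(1)}$ (Theorem 1) |
| Pauli | Adaptive | $\Theta(\min\{\sqrt M,n\})$ (Theorem 2) |

Our bounds do not settle the dependence on $\varepsilon$, and they do not constrain mechanisms with unlimited time and unlimited access to the observables. We also do not know whether scheduled lists of general circuits can require many more than $n$ copies when $M\gg n^2$.

Fixing the questions before collecting data removes the risk of overfitting. For a classical sample, this restores logarithmic cost. For quantum copies it does not: an efficient mechanism that must answer as the questions arrive can still need about $\sqrt M$ of them.

---

# Supplemental Material

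Sections S1 and S2 collect the tools. Sections S3–S6 prove Theorem 1, Sec. S7 proves Theorem 2, and Sec. S8 records the upper bounds. Equation numbers without a prefix refer to the Letter.

## S1. Conventions and cited results

Computational assumptions are made against polynomial-size quantum circuits. A polynomial-time mechanism outputs binary strings of polynomial length. Our reductions sample real biases to polynomially many digits. The resulting errors are exponentially small and are absorbed into the distinguishing advantages.

We use three standard results.

**Generators [18].** Quantum-secure one-way functions give efficiently computable quantum-secure pseudorandom generators of any polynomial stretch.

**Random functions [19].** Let $G:\{0,1\}^\lambda\to\{0,1\}^L$ be a uniformly random function and $k$ a uniform seed. An algorithm making $q$ quantum calls to $G$ distinguishes $G(k)$ from a uniform string with advantage at most $2q\,2^{-\lambda/2}$. This is the hybrid bound of Ref. [19], applied to two oracles that differ only at $k$.

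**Gentle measurement [20].** If $\omega\ge0$ has trace at most one and $\Pi$ is a projector, then
$$
\|\omega-\Pi\omega\Pi\|_1\le2\sqrt{\operatorname{Tr}[(I-\Pi)\omega]}. \tag{S1}
$$

The LPN assumption is the following statement. Let $k,g_1,\dots,g_L\in\mathbb F_2^\lambda$ be uniform, let $\nu_j$ be independent bits with $\Pr[\nu_j=1]=1/4$, and let $L$ be polynomial in $\lambda$. Then $(g_j,\langle g_j,k\rangle\oplus\nu_j)_{j\le L}$ is computationally indistinguishable from uniform.

## S2. Fingerprinting identities

The first lemma is the standard fingerprinting identity [8,21].

**Lemma 1 (Fingerprinting identity).** Let $p$ be uniform on $[-1,1]$. Given $p$, let $\zeta_1,\dots,\zeta_m$ be independent signs of mean $p$, where $m\ge0$. Every real function $F$ satisfies
$$
\mathbb E\Big[F(\zeta)\sum_i(\zeta_i-p)\Big]=2\,\mathbb E[pF(\zeta)].
$$

*Proof.* Put $g(p)=\sum_\zeta F(\zeta)\prod_i(1+p\zeta_i)/2$. Since $(1-p^2)\zeta_i/(1+p\zeta_i)=\zeta_i-p$, the left side equals $\frac12\int_{-1}^1(1-p^2)g'(p)\,dp$. Integration by parts gives $\int_{-1}^1p\,g(p)\,dp$, which is the right side. ∎

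**Lemma 2 (Accuracy implies correlation).** Let $p$ be uniform on $[-1,1]$. Suppose that $a\in[-1,1]$ and $\mu$ satisfy $\Pr[|a-\mu|\le1/10\mid p]\ge2/3$. Then
$$
\mathbb E[pa]\ge\tfrac1{45}-\mathbb E|\mu-p|.
$$

*Proof.* On the accuracy event, $pa\ge p^2-|p|/10-|\mu-p|$. Otherwise $pa\ge-|p|$. Because $p^2-|p|/10\ge-|p|$, we obtain
$$
\mathbb E[pa]+\mathbb E|\mu-p|\ge\mathbb E\Big[\tfrac23\big(p^2-\tfrac{|p|}{10}\big)-\tfrac13|p|\Big]=\tfrac29-\tfrac1{30}-\tfrac16=\tfrac1{45}.\qquad∎
$$

## S3. The encoding and the reference experiment

Order the cats by $\max J$, and place the label and any unused qubits after them. The closed cats then form an initial segment, so each $O_j$ is a staircase observable. Its function $f_j$ is computed by a fixed circuit with the table of round $j$ hard-wired. Queries after round $L$ are identities. The construction uses
$$
(2\ell-1)\lambda(\lambda+1)+\lceil\log(d+1)\rceil\le4\ell\lambda^2+20+2h\le16\ell\lambda^2 \tag{S2}
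$$
qubits.

**Lemma 3 (Readout).** We have $\operatorname{Tr}(O_j\rho)=1-\beta+\beta\mu_j$, where $\mu_j\in[-1,1]$ and $\mathbb E|\mu_j-p_j|\le d^{-1/2}$.

*Proof.* The operator $X^{v_t}$ exchanges the two branches of $|\phi_t\rangle$, so its eigenvalue on this state is $(-1)^{b_t}$. Hence $\hat\kappa_t=\kappa_t$ for every closed cat. An open cat gives $(x_t,k_t^{x_t})$ with $x_t$ uniform. Substituting Eq. (6) into Eq. (7) yields
$$
q=z_j^0\oplus x_{t_j}(z_j^0\oplus z_j^1)=z_j^{x_{t_j}}.
$$
Given $p_j$, the means of $O_j$ on the $d$ user states are independent, lie in $[-1,1]$, and have expectation $p_j$. Their average $\mu_j$ has conditional variance at most $1/d$. ∎

**The experiment.** Draw all the data of the construction, and draw $N$ labels with the weights in Eq. (5). Let $S$ be the set of nonzero labels drawn, so that $\mathbb E|S|\le\beta N$. If a nonzero label repeats, set every $a_j$ to zero. Otherwise give the mechanism the corresponding states and let $a_j$ be its rescaled answers. Whenever the mechanism is run, it holds exactly one copy of each user in $S$.

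Through Sec. S5 we assume $\beta N\le\ell$. A repetition then has probability at most $(\beta N)^2/(2d)\le10^{-6}$.

Equation (1) holds for each fixed choice of the data, and hence conditionally on $p_j$. Rescaling turns the tolerance $\varepsilon$ into $1/10$, and clipping does not increase the error. Apply Lemmas 2 and 3 to the answers before repetitions are discarded. Discarding them costs at most $10^{-6}$, so
$$
\mathbb E[p_ja_j]\ge\tfrac1{45}-10^{-3}-10^{-6}\ge\tfrac1{50}\qquad(j\le L). \tag{S3}
$$

We modify this experiment in two ways.

**Branching.** To *branch* a sampled cat $t=(J,r)$, replace $|\phi_t\rangle$ by $|x_t,k_t^{x_t}\rangle$ for a uniform bit $x_t$. Averaging $|\phi_t\rangle\langle\phi_t|$ over $b_t$ gives exactly this mixture. The bit $b_t$ occurs in no table through round $\max J$. Branching therefore preserves the joint law of the other data and the answers through that round.

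**Replacing a pad.** Suppose a uniform seed enters an experiment only through its image under $G$. We may then replace that image by a uniform string. The associated *test* embeds a challenge string at that position, simulates the rest of the experiment, and runs the mechanism once.

Let $\xi$ bound the advantages of all tests used below. One replacement changes a probability by at most $\xi$. It changes the mean of an efficiently computed statistic in $[-R,R]$ by at most $2R\xi$. Through Sec. S5 we assume
$$
\xi\le\frac1{600\,d^2W^2}. \tag{S4}
$$
This implies $\xi\le1/(\lambda L^2)$. Section S6 verifies Eq. (S4) in both access models.

## S4. Accuracy forces a large total score

Write $s_{ij}$ for the score (8) of user $i$.

**Lemma 4 (Total score).** For every $j\le L$,
$$
\mathbb E\sum_{i\in S}s_{ij}\ge\frac1{50W}.
$$

*Proof.* Stop after round $j$, and branch all sampled cats that are open in that round. No vector $v_t$ of an open cat has been published. Thus the following seeds of open cats enter only through their images:

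- the seeds $k_t^{1-x_t}$ of sampled users;
- both seeds $k_t^0,k_t^1$ of unsampled users.

Replace these images, at most $2dW$ in all, by uniform strings. The statistic
$$
\Delta=\sum_{i\in S}s_{ij}-\frac2Wp_ja_j
$$
is bounded by $3d$. Its mean changes by at most $12d^2W\xi\le1/(50W)$. We show that its mean in the modified experiment is zero. The lemma then follows from Eq. (S3).

Condition on a label draw without repetition, since otherwise $\Delta=0$. For an unsampled user, the entries $u^x_{j,t}$ are now fresh uniform bits. The entry $u_j$ is also fresh and uniform, because of the $y_{j,t}$.

For a sampled user, put
$$
z=z_j^{x_{t_j}},\qquad z'=z_j^{1-x_{t_j}},\qquad
y'_t=y_{j,t}\oplus x_t\mathbf 1\{t=t_j\}(z_j^0\oplus z_j^1).
$$
Equation (6) becomes
$$
u^{x_t}_{j,t}=y'_t\oplus G(k_t^{x_t})_j,\qquad
u_j=z\oplus\bigoplus_{t\text{ open}}y'_t\oplus\bigoplus_{J\text{ closed}}G(\kappa_J)_j. \tag{S5}
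$$
The bits $y'_t$ and $u_{j,t}^{1-x_t}$ are fresh and uniform. Given $p_j$, the variables $t_j,z,z'$ are independent of one another, of these bits, and of all earlier data. Both $(-1)^z$ and $(-1)^{z'}$ have mean $p_j$.

The mechanism's input therefore depends on $p_j$, the selectors, and the bits $z,z'$ only through the signs $\zeta_i=(-1)^{z}$, $i\in S$. When $t_j=\star$ we have $(z,z')=(z_j^0,z_j^1)$. Averaging over the selector and $z'$ gives
$$
\mathbb E\,s_{ij}=\frac1W\,\mathbb E[a_j(\zeta_i-p_j)].
$$
Lemma 1, applied to $F(\zeta)=\mathbb E[a_j\mid\zeta]$, now gives $\mathbb E\Delta=0$. ∎

## S5. Back-action limits the score of each copy

Fix a label draw without repetition and one user in $S$. All scores and cats in this section belong to that user. Define
$$
\Lambda=\ln(\lambda L^2)>1,\qquad\tau_J=\sqrt{8|J|\Lambda},\qquad\Sigma_J=\sum_{j\in J}s_j.
$$
Call $J$ *flagged* if $\Sigma_J>\tau_J$. For a cat $t=(J,r)$, define
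$$
\Sigma_t=\sum_{j\in J}a_j\,\mathbf 1\{t_j=t\}\big((-1)^{z_j^0}-(-1)^{z_j^1}\big),\qquad
\hat x_t=\mathbf 1\{\Sigma_t<0\}.
$$
All these quantities are functions of classical data available after round $\max J$.

**Lemma 5 (A flagged block reveals its branches).** Branch one cat $t=(J,r)$ and stop after round $\max J$. Then
$$
\Pr[J\text{ is flagged and }\hat x_t\ne x_t]\le\frac2{\lambda L^2}.
$$

*Proof.* The vector $v_t$ has not been published. Replace $G(k_t^{1-x_t})$ by a uniform string, at a cost of $\xi\le1/(\lambda L^2)$.

Condition on $x_t$ and on the set $E=\{j\in J:t_j\in\{t,\star\}\}$. For $j\in E$, put $\sigma_j=+1$ if $t_j=\star$ and $\sigma_j=-1$ if $t_j=t$. Define
$$
z_j=z_j^{x_{t_j}},\qquad z'_j=z_j^{1-x_{t_j}},\qquad
y'_j=y_{j,t}\oplus x_t\mathbf 1\{t_j=t\}(z_j^0\oplus z_j^1).
$$
In these rounds no other cat is selected. The entries $u^x_{j,t'}$ and $u_j$ are therefore the fresh uniform bit $u^{1-x_t}_{j,t}$ together with
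$$
\begin{aligned}
u^{x_t}_{j,t}&=y'_j\oplus G(k_t^{x_t})_j,\\
u^x_{j,t'}&=y_{j,t'}\oplus G(k^x_{t'})_j\qquad(t'\ne t\text{ open}),\\
u_j&=z_j\oplus y'_j\oplus\bigoplus_{t'\ne t\text{ open}}y_{j,t'}\oplus\bigoplus_{J'\text{ closed}}G(\kappa_{J'})_j.
\end{aligned}
$$

Given the remaining data, $(z_j,z'_j,y'_j,u_{j,t}^{1-x_t})$ has the same law for both values of $\sigma_j$. In these variables, neither the input state nor any table through round $\max J$ involves $\sigma_j$. This includes the entries published when other cats close. Hence the $\sigma_j$ are independent fair signs, even conditionally on all the $z_j$, $z'_j$, and $a_j$.

By the definitions,
$$
\Sigma_J-(-1)^{x_t}\Sigma_t=\sum_{j\in E}\sigma_j\,a_j\big((-1)^{z_j}-(-1)^{z'_j}\big).
$$
If $\hat x_t\ne x_t$, then $(-1)^{x_t}\Sigma_t\le0$. If $J$ is also flagged, the displayed sum exceeds $\tau_J$. Its coefficients have magnitude at most two, so Hoeffding's inequality bounds the probability by
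$$
e^{-\tau_J^2/(8|J|)}=\frac1{\lambda L^2}.
$$
Adding the replacement cost proves the lemma. ∎

Order the blocks by last round, breaking ties by length. Let $F_J$ be the event that $J$ is the first flagged block. It is efficiently decidable from $s_1,\dots,s_{\max J}$.

**Lemma 6 (Revocation by back-action).** For every block $J$,
$$
\mathbb E\Big[\mathbf 1_{F_J}\sum_{j>\max J}s_j\Big]\le13.
$$

*Proof.* The statistic has magnitude at most $2L$. We proceed in three steps.

*Step 1: postpone the phases.* For each of the $\lambda$ cats of $J$, introduce a reference qubit $R_t$ and prepare
$$
\frac{|0\rangle_{R_t}|0,k_t^0\rangle+|1\rangle_{R_t}|1,k_t^1\rangle}{\sqrt2}.
$$
Measuring $R_t$ in the $X$ basis gives a uniform bit $b_t$ and leaves $|\phi_t\rangle$. These bits are first used in round $\max J+1$. We may therefore delay their measurement until round $\max J$ has been answered, without changing the experiment.

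Let $\omega$ be the subnormalized state at that moment, restricted to $F_J$. It contains all other classical data, including $\kappa_J$, as well as the mechanism's memory and the reference qubits.

*Step 2: erase the phases.* Let $\Pi$ project every $R_t$ onto $|\hat x_t\rangle$, controlled on the classical data. Measuring one $R_t$ in the $Z$ basis gives the branched experiment of Lemma 5. A union bound yields
$$
\operatorname{Tr}[(I-\Pi)\omega]\le\frac2{L^2},
$$
and Eq. (S1) gives $\|\omega-\Pi\omega\Pi\|_1\le2\sqrt2/L$.

Compare two ways to continue. The original way measures the $R_t$ in the $X$ basis to obtain the $b_t$, then discards the $R_t$. The modified way discards the $R_t$ and draws fresh uniform bits $b_t$.

On $\Pi\omega\Pi$, each $R_t$ is in a $Z$ eigenstate fixed by the classical data, so the two continuations agree exactly. On $\omega$, their outputs thus differ by at most $4\sqrt2/L$ in trace norm. Passing to the modified continuation changes the mean of the statistic by at most $8\sqrt2<12$.

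*Step 3: remove the key.* In the modified experiment, the bits $w_t=b_t\oplus\kappa_t$ of this block can be drawn as fresh uniform bits. The seed $\kappa_J$ then enters only through $G(\kappa_J)$. Replace this image by a uniform string, at a cost of at most $4L\xi\le1$.

For every $j>\max J$, the entry $u_j$ is now a fresh uniform bit. When $t_j=\star$, the bits $z_j^0,z_j^1$ occur in no other table entry. Conditionally on $p_j$ and $t_j=\star$, they are identically distributed and independent of $a_j$ and $F_J$. Hence $\mathbb E[\mathbf 1_{F_J}s_j]=0$. Adding the costs of Steps 2 and 3 proves the lemma. ∎

**Lemma 7 (Score of one copy).** We have $\mathbb E\sum_{j\le L}s_j\le35\,\ell\sqrt\Lambda$.

*Proof.* Let $T$ be the last round of the first flagged block, or $L$ if no block is flagged. It is a multiple of $\ell$.

The binary expansion of $T-\ell$ partitions the first $T-\ell$ rounds into blocks of distinct lengths, each at most $L/2$. These blocks end before $T$, so none is flagged. Each of the next $\ell$ scores is at most two. Thus, always,
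$$
\sum_{j\le T}s_j\le2\ell+\ell\sqrt{8\Lambda}\sum_{k\ge1}2^{-k/2}\le2\ell+7\ell\sqrt\Lambda.
$$
The remaining scores add up to $\sum_J\mathbf 1_{F_J}\sum_{j>\max J}s_j$. By Lemma 6, their mean is at most $13(2\ell-1)$. The total is at most $28\ell+7\ell\sqrt\Lambda\le35\ell\sqrt\Lambda$. ∎

## S6. Dimension fitting and proof of Theorem 1

**Proposition 1.** Let $n\ge16\ell\lambda^2$ and $M\ge\ell^2$. Suppose a mechanism satisfies Eq. (1) on every instance of the construction, and that Eq. (S4) holds whenever $\beta N\le\ell$. Then
$$
N\ge\frac{\ell}{17500\,\varepsilon\,W\sqrt\Lambda}. \tag{S6}
$$

*Proof.* If $\beta N>\ell$, the bound is immediate. Otherwise, sum Lemma 4 over the rounds and Lemma 7 over the sampled users. All scores vanish on a repeated label, so
$$
\frac{\ell^2}{50W}\le\mathbb E\sum_{i\in S}\sum_{j\le L}s_{ij}\le35\,\ell\sqrt\Lambda\,\mathbb E|S|\le350\,\varepsilon N\ell\sqrt\Lambda.
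$$
Rearranging gives Eq. (S6). ∎

The averaging over data is only a proof device. A mechanism below this budget violates Eq. (1) for some fixed choice of the data, that is, for one fixed state and one fixed list.

In both parts of the theorem, take $\ell$ to be the largest power of two with
$$
\ell\le\min\{\sqrt M,\ n/(16\lambda^2)\}. \tag{S7}
$$

*Proof of Theorem 1(a).* Let $G$ be a uniformly random function, drawn with the other data. The mechanism's guarantee holds for each value of $G$. A test with oracle access to $G$ generates the tables with at most $6d\ell\lambda$ calls. It simulates one call to $f_j$, including uncomputation, with at most $2(W+2\ell)$ calls. By Sec. S1,
$$
\xi\le2\big[6d\ell\lambda+2Q(W+2\ell)\big]2^{-\lambda/2}.
$$

Choose $\lambda=C\lceil\log(2QM)\rceil$. Since $d\le10^6M$ and $W=O(\lambda\log2M)$, Eq. (S4) holds for a sufficiently large universal $C$.

If the right side of Eq. (S7) is at least two, then
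$$
\ell\ge\frac{\min\{\sqrt M,n\}}{32\lambda^2},\qquad W=O(\lambda^2),\qquad\Lambda=O(\lambda).
$$
Proposition 1 gives Eq. (3).

Otherwise $\min\{\sqrt M,n\}<32\lambda^2$, and it suffices to prove $N\ge1/(9\varepsilon)$. Query $Z_1$ on $|0^n\rangle$, and on the state obtained from it by flipping the first qubit with probability $3\varepsilon$. The two accuracy intervals are disjoint, so the $N$-copy states must have trace distance at least $1/3$. That distance is at most $3\varepsilon N$. Decreasing $c$ if necessary completes the proof. ∎

*Proof of Theorem 1(b).* We may assume $\delta<1$. Take $\lambda=\lceil n^{\delta/4}\rceil$, and let $G$ be a quantum-secure generator of the required polynomial stretch. The functions $f_j$ have circuits of some polynomial size $B(n)$.

When $\beta N\le\ell$, every test has size polynomial in $n$, and hence in $\lambda$. Thus $\xi$ is negligible and Eq. (S4) holds for large $n$. Moreover,
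$$
\ell=\Omega\big(n^{\min\{\alpha/2,1\}-\delta/2}\big),\qquad
W\sqrt\Lambda=O\big(n^{\delta/4}\log^{3/2}n\big).
$$
Proposition 1 gives Eq. (4) for all sufficiently large $n$. ∎

## S7. Noisy parity encoding and proof of Theorem 2

In this section, reset the parameters to
$$
d=\lambda=\lfloor n/2\rfloor,\qquad L=\min\{M,d^2\},\qquad\beta=20\varepsilon.
$$
Draw uniform keys $k_i\in\mathbb F_2^\lambda$, and let $e_i\in\mathbb F_2^d$ be the $i$th coordinate vector. Up to an unused qubit, the state is
$$
\rho=(1-\beta)|\mathbf 0\rangle\langle\mathbf 0|+\frac\beta d\sum_{i=1}^d|e_i,k_i\rangle\langle e_i,k_i|.
$$

The analyst maintains a set of accused users, with $T_0=\varnothing$. In round $j$ it draws:

- a uniform $p_j\in[-1,1]$ and a uniform $g_j\in\mathbb F_2^\lambda$;
- independent bits $z_{ij},z'_{ij}$ with $\mathbb E[(-1)^z\mid p_j]=p_j$;
- independent noise bits $\nu_{ij}$ with $\Pr[\nu_{ij}=1]=1/4$.

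It sets $q_{ij}=z_{ij}$ for $i\notin T_{j-1}$ and $q_{ij}=0$ otherwise. The query is
$$
P_j=Z^{(u_{1j},\dots,u_{dj},\,g_j)},\qquad u_{ij}=q_{ij}\oplus\langle g_j,k_i\rangle\oplus\nu_{ij}. \tag{S8}
$$

Let $a_j$ be $2(A_j-1+\beta)/\beta$ clipped to $[-1,1]$. The analyst computes
$$
s_{ij}=\mathbf 1\{i\notin T_{j-1}\}\,a_j\big((-1)^{z_{ij}}-(-1)^{z'_{ij}}\big).
$$
It accuses a user once that user's accumulated score exceeds $100\sqrt L$. Every user therefore satisfies
$$
\sum_{j\le L}s_{ij}\le100\sqrt L+2\le102\sqrt L. \tag{S9}
$$

*Proof of Theorem 2.* The eigenvalue of $P_j$ on user $i$ is $(-1)^{q_{ij}\oplus\nu_{ij}}$. Let $\mu_j$ be $\frac2d\sum_i(-1)^{q_{ij}\oplus\nu_{ij}}$ clipped to $[-1,1]$. An $\varepsilon$-accurate answer gives $|a_j-\mu_j|\le1/10$.

With $z_{ij}$ in place of $q_{ij}$, the unclipped expression has conditional mean $p_j$ and variance at most $4/d$. Each accused user changes it by at most $4/d$. Fixing the keys and the analyst's coins gives a fixed state and an admissible analyst, so Lemma 2 applies:
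$$
\mathbb E[p_ja_j]\ge\frac1{45}-\frac2{\sqrt d}-\frac{4\,\mathbb E|T_L|}d. \tag{S10}
$$

Suppose that $\beta N\le10^{-4}\sqrt L$. Let $S$ be the set of sampled users, so that $\mathbb E|S|\le10^{-4}d$. Define an *ideal experiment* by replacing the pads $(\langle g_j,k_i\rangle\oplus\nu_{ij})_{j\le L}$ of every $i\notin S$ with uniform bits.

Make these replacements one user at a time. A distinguisher takes the vectors $g_j$ and that user's pads from an LPN challenge, and generates everything else itself. It can compute $|T_L|/d$ and $p_ja_j$ without that user's key or noise. The real and ideal means of these statistics therefore differ negligibly.

In the ideal experiment, the entries $u_{ij}$ with $i\notin S$ are fresh uniform bits. For such a user, $z_{ij}$ and $z'_{ij}$ are independent and identically distributed given $p_j$, $a_j$, and the past. The scores are thus martingale differences with second moment at most two. Kolmogorov's maximal inequality gives
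$$
\Pr[i\in T_L\mid S]\le\frac{2L}{(100\sqrt L)^2}=2\cdot10^{-4}\qquad(i\notin S).
$$
Hence $\mathbb E|T_L|/d\le3\cdot10^{-4}$ in the ideal experiment. Transfer this bound to the real experiment, apply Eq. (S10), and transfer the result back. For large $n$, the ideal experiment satisfies
$$
\mathbb E[p_ja_j]\ge\tfrac1{45}-12\cdot10^{-4}-o(1)\ge\tfrac1{50}.
$$

Now condition on the samples, their keys and pads, the $g_j$, and the past of the ideal experiment. The mechanism's input depends on $p_j$ and the bits $z,z'$ of round $j$ only through $z_{ij}$ for $i\in S\setminus T_{j-1}$. Lemma 1 gives
$$
\mathbb E\sum_{i\in S}s_{ij}=2\,\mathbb E[p_ja_j]\ge\tfrac1{25}.
$$
Summing over $j$ and using Eq. (S9), we find $L/25\le102\,\beta N\sqrt L$. Thus $\beta N\ge\sqrt L/2550$, contrary to our supposition. It follows that
$$
N>5\cdot10^{-6}\,\frac{\min\{\sqrt M,\lfloor n/2\rfloor\}}{\varepsilon},
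$$
which proves Eq. (10). ∎

## S8. Upper bounds and consequences across query budgets

All bounds in this section give simultaneous accuracy with probability at least $2/3$.

**Scheduled staircase observables.** Before the first query, measure $O(\varepsilon^{-2}\log2M)$ copies in each of the $n+1$ bases. Answer each query with the empirical mean of $f_j$ on the matching batch. The list is independent of the outcomes, so Hoeffding's inequality and a union bound prove accuracy. This uses $O(n\varepsilon^{-2}\log2M)$ copies.

Sinha's protocol uses $O(\varepsilon^{-2}\sqrt M\log2M)$ copies for a fixed list (Theorem 1.1 and Algorithm 1 of Ref. [5]). Its $j$th step needs only $O_j$ and produces the $j$th answer. For a staircase observable, each controlled rotation in that step takes two evaluations of $f_j$.

Both mechanisms use polynomial time and polynomially many calls. At fixed accuracy and polynomial query budgets, they match Theorem 1(a) up to logarithmic factors and Theorem 1(b) in the exponent.

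**Lists disclosed in advance.** Theorem 2 of Ref. [4] uses polynomial time and $O(\varepsilon^{-2}\log^5M)$ copies for observables given by circuits. It applies to the lists of Theorem 1(b). With $n=\lceil\sqrt M\rceil$, sequential disclosure alone raises the efficient cost from $\mathrm{polylog}\,M$ to $M^{1/2-o(1)}$.

**Pauli observables.** The protocol of Ref. [16] collects Bell samples beforehand and then measures signs gently, one string at a time. It handles a scheduled list with $O(\varepsilon^{-4}\log2M)$ copies. For adaptive lists at fixed accuracy, Theorem 2 in the arXiv version of Ref. [10] gives $O(\min\{\sqrt M,n\})$ copies and polynomial time per query. This matches our Theorem 2 up to a constant.

**Unlimited computation.** Theorem 1.2 of Ref. [6] gives $O(\sqrt n\log(M+n))$ copies at fixed accuracy for arbitrary adaptive observables. For $M=\lceil n^\alpha\rceil$ with $\alpha>1$, its exponent $1/2$ is strictly below the exponent $\min\{\alpha/2,1\}$ of Theorems 1 and 2. In that range, both theorems therefore also separate efficient prediction from unrestricted prediction.
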